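\documentclass[journal,12pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amsthm,amsfonts,amssymb,bm,mathtools,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{fact}{Fact}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\newcommand{\bbR}{\mathbb{R}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\bc}{\mathbf{c}}
\newcommand{\bd}{\mathbf{d}}
\newcommand{\bg}{\mathbf{g}}
\newcommand{\bj}{\mathbf{j}}
\newcommand{\bn}{\mathbf{n}}
\newcommand{\bp}{\mathbf{p}}
\newcommand{\bq}{\mathbf{q}}
\newcommand{\br}{\mathbf{r}}
\newcommand{\bs}{\mathbf{s}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bH}{\mathbf{H}}
\newcommand{\bJ}{\mathbf{J}}
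\newcommand{\bZ}{\mathbf{Z}}
\newcommand{\bell}{\bm{\ell}}
\newcommand{\bpi}{\bm{\pi}}
\newcommand{\bPsi}{\bm{\Psi}}
\newcommand{\bDelta}{\bm{\Delta}}
\newcommand{\bzero}{\mathbf{0}}
\newcommand{\calE}{\mathcal{E}}
\newcommand{\calG}{\mathcal{G}}
\newcommand{\calN}{\mathcal{N}}
\newcommand{\calP}{\mathcal{P}}
\newcommand{\calU}{\mathcal{U}}
\newcommand{\calW}{\mathcal{W}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Err}{\mathrm{Err}}
\newcommand{\cons}{\mathrm{cons}}
\newcommand{\opt}{\mathrm{opt}}
\newcommand{\rms}[1]{\|#1\|_M}
\newcommand{\nf}[1]{\|#1\|_{\mathrm F}}

\begin{document}

\title{Overshoot and Drift:\\ Tight Rates for Time-Varying and Asynchronous
Methods in Decentralized Constrained Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider decentralized convex optimization in which every agent holds a private
smooth objective term and a private constraint set. We study all methods that
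combine local gradients and projections linearly, with arbitrary coefficients that
do not depend on the problem. The network may be directed and time-varying,
messages may be delayed or lost, and the step sizes and momentum may follow any
schedule. We show that if the iterates of such a method are bounded on every
regular problem in Hilbert space, then one number determines its worst-case rate.
This number is the drift $A$, the distance that the method travels on a linear
objective of unit slope. With suitable local averaging and an arbitrarily small
margin in the smoothness constant, the optimality, feasibility and consensus errors
are $O(1/A)$, and the order of their sum cannot be improved. We assume no
stationarity, fixed-point condition, connectivity or Lyapunov function. We deduce
that the drift of a bounded method is at most proportional to the number of
exchanges between any two agents. Hence, accelerating momentum, or a fixed
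effective step under growing delays, must produce unbounded iterates. We also treat
nonlinear methods with data-dependent coefficients, for which a Fej\'er-type bound
implies the rate $O(1/A)$ with the realized drift. The proofs lift a slow run to a
problem with two more variables, on which the same method travels far from a nearby
solution.
\end{abstract}

\section{Introduction}

In many multi-agent systems, $M$ agents must agree on a vector $\bx\in\bbR^m$,
although each of them knows only a part of the cost and of the constraints. This
leads to the problem
\begin{equation}\label{eq:problem}
 \min_{\bx\in\bbR^m}\ \frac1M\sum_{v=1}^M f^v(\bx)
 \qquad\text{s.t.}\quad \bx\in\bigcap_{v=1}^M S^v ,
\end{equation}
where only agent $v$ can evaluate $\nabla f^v$ and project onto $S^v$. The agents
exchange messages over a network that may be directed, time-varying and unreliable.

Rates of convergence for \eqref{eq:problem} are usually obtained one algorithm at a
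time, by designing a Lyapunov function. Shahriari-Mehr and Panahi \cite{dagp}
identified this design as a main obstacle for directed networks with private
constraints. Together with their DAGP algorithm, they proposed to bypass it by
\emph{aggregate lower-bounding}, in which a sum over the whole trajectory is bounded
at once. Under a spectral hypothesis, they state an $O(1/\sqrt K)$ optimality gap
and an $O(1/K)$ squared feasibility gap after $K$ iterations. They state the same
orders for an asynchronous variant in \cite{asydagp}, where they regard them as not
improvable without further assumptions.

This program raises a more basic question: \emph{how much must be known about an
algorithm in order to know its rate?} We show that very little is needed. It is
enough to know that the iterates stay bounded, and to run the algorithm once on a
linear function of one variable.

\subsection{Contributions}
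\begin{itemize}
\item We attach two numbers to every linear method. Its \emph{overshoot} $C$
measures how far the iterates can move from a solution, relative to the size of that
solution. Its \emph{drift} $A$ is its response to a constant unit gradient. For
problems whose smoothness constant is a fraction $\theta<1$ of the constant $L$ used
to define $C$, we prove that the normalized worst-case error $\calE_\theta$ under the
best local averaging satisfies
\[
 \frac1{6\max\{A,1/L\}}\ \le\ \calE_\theta\ \le\ \frac{512\,C^4}{(1-\theta)A}
\]
(Theorem~\ref{thm:main}). The network, the delays, the number of agents and the
number of iterations enter only through $C$ and $A$.

\item We conclude that a linear method with bounded iterates solves
\eqref{eq:problem}, after averaging, if and only if its drift tends to infinity. Its
rate is then $\Theta(1/A)$ (Corollary~\ref{cor:equiv}). Consensus and exactness are
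consequences, not hypotheses.

\item We prove that the drift of a bounded linear method is at most proportional to
the number of times that information passes back and forth between any two agents
(Theorem~\ref{thm:speed}). This limits momentum, local steps and delay tolerance for
all such methods at once.

\item We extend the analysis to nonlinear methods whose coefficients are computed
from the observed data. For these, a Fej\'er-type inequality implies the rate
$O(1/A)$, where $A$ is the drift realized in the run (Theorem~\ref{thm:adaptive}).
\end{itemize}

\subsection{Literature Review}

\subsubsection{Rates for particular methods}
Projected consensus methods with decaying step sizes are studied in \cite{nop,ddps},
and fixed-step proximal methods for undirected graphs in \cite{pgextra,nids}.
Ergodic rates inversely proportional to a sum of step sizes are known for the hybrid
proximal extragradient framework \cite{hpe}, for broad families of splitting schemes
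\cite{davisyin,davis}, and, more recently, for splittings on trees \cite{xue} and
for an adaptive decentralized method \cite{cks}. An optimal method for non-smooth
problems over time-varying networks is given in \cite{kovalev}. Each of these
analyses derives an inequality for the objective from the specific form of the
updates. Our results show that, among bounded linear methods, this form is
irrelevant to the order of the rate.

\subsubsection{General frameworks of analysis}
Performance estimation \cite{dt,thg,thg2} computes the worst case of a given method
at a given horizon by semidefinite programming. We use its model of linear methods
and its interpolation theorem. Integral quadratic constraints \cite{lrp} and
automated Lyapunov analysis \cite{ubtg} search for certificates for methods with
constant coefficients. Like aggregate lower-bounding, they give a rate when the
search succeeds. The closest result in spirit is that of Grimmer and Wang \cite{gw}.
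They show that, in unconstrained minimization, a guarantee on the objective gap
implies a stronger primal-dual guarantee. Their hypothesis is a rate, whereas ours is
boundedness. We know of no earlier work that derives a rate for \eqref{eq:problem}
from boundedness for methods with arbitrary coefficients.

Several ingredients have precedents. The form of Corollary~\ref{cor:equiv} and its
uniform boundedness argument are modeled on the Lax--Richtmyer theorem \cite{lax}.
An extra coordinate relates distances to regret in \cite{abh}, and approximate
solutions are extracted from a list of oracle answers in \cite{nor}. The lower bound
in Theorem~\ref{thm:main} is the usual example of an objective that is linear along
the run \cite{dt}. The chain of constraints in the proof of Theorem~\ref{thm:speed}
adapts the construction in \cite{as}. The new steps are the lifting in
Lemma~\ref{lem:lift} and its use, through a minimax argument, to produce the averages.

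\subsection{Paper organization}
Section~\ref{sec:setup} describes the problems and the methods.
Section~\ref{sec:analysis} explains the lifting framework, states and proves the
theorems, and applies the framework to gradient methods. The appendices contain the
proofs of three lemmas.

\subsection{Notation}
Vectors and matrices are set in bold. Superscripts refer to agents and subscripts to
oracle calls. The Euclidean and Frobenius norms are $\|\cdot\|$ and $\nf{\cdot}$.
For a family $\ba=(\ba^v)_{v=1}^M$ of vectors or scalars, we write
$\rms{\ba}^2=\frac1M\sum_v\|\ba^v\|^2$. The projection onto a closed convex set $S$
is $\mathrm P_S$, and $\partial I_S(\bx)$ is the normal cone, which is empty for
$\bx\notin S$. A function is $L$-smooth if its gradient is $L$-Lipschitz.

\subsection{Preliminaries}
We rely on two published results.

\begin{fact}[Smooth convex interpolation \cite{thg}]\label{fact:interp}
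Let $L>0$, and let $(\bx_i,\bg_i,f_i)$ be a finite family in
$\bbR^m\times\bbR^m\times\bbR$. There is a convex $L$-smooth function $f$ with
$f(\bx_i)=f_i$ and $\nabla f(\bx_i)=\bg_i$ for all $i$ if and only if
\[
 f_i\ge f_j+\langle\bg_j,\bx_i-\bx_j\rangle+\frac1{2L}\|\bg_i-\bg_j\|^2
 \qquad\forall i,j .
\]
\end{fact}

\begin{fact}[Minimax theorem \cite{sion}]\label{fact:minimax}
Let $\calW$ and $\calU$ be nonempty convex subsets of Euclidean spaces, with $\calW$
compact. If $\phi$ is continuous on $\calW\times\calU$, convex in its first argument
and concave in its second, then
$\min_{\calW}\sup_{\calU}\phi=\sup_{\calU}\min_{\calW}\phi$.
\end{fact}

\section{Problem Setup and Class of Methods}\label{sec:setup}

\subsection{Problem setup}
We fix $M$ and a reference constant $L>0$. For $\theta\in[0,1]$, we make the
following assumptions, as in \cite{dagp}.

\begin{assumption}[Objectives and constraints]\label{ass:obj}
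Every $f^v$ is convex and $\theta L$-smooth, and every $S^v$ is closed and convex.
\end{assumption}

\begin{assumption}[Regular solution]\label{ass:sol}
There are vectors $\bx^*$, $\bd^v=\nabla f^v(\bx^*)$ and
$\bn^v\in\partial I_{S^v}(\bx^*)$ with $\sum_v(\bd^v+\bn^v)=\bzero$.
\end{assumption}

We collect $\bx^*,\bd^1,\dots,\bd^M,\bn^1,\dots,\bn^M$ as the rows of a matrix $\bZ$,
called a \emph{regular solution}. Its \emph{size} $D=D(\bZ)$ is given by
\begin{equation}\label{eq:size}
 D^2=\|\bx^*\|^2+\frac{\rms{\bd}^2+\rms{\bn}^2}{L^2}.
\end{equation}
We denote by $\calP_\theta$ the class of all problems that satisfy
Assumptions~\ref{ass:obj} and~\ref{ass:sol}, in all finite dimensions, each taken
together with a choice of $\bZ$. We make no assumption on the network.

\subsection{Linear methods}
We describe an algorithm by listing the oracle calls of all agents in the order in
which they occur.

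\begin{definition}[Linear method]\label{def:linear}
A linear method with $T$ calls consists of the following data. The set
$\{1,\dots,T\}$ is partitioned into nonempty sets $\calG^v$ and $\calN^v$, the
gradient calls and the projection calls of agent $v$. A real lower triangular matrix
$\bH=[h_{ij}]$ is given, with $h_{ii}=0$ for gradient calls and $h_{ii}>0$ for
projection calls. At call $i$, the method forms
$\bz_i=-\sum_{j<i}h_{ij}\bg_j$ and sets
\begin{equation}\label{eq:method}
\begin{aligned}
 \bx_i&=\bz_i, & \bg_i&=\nabla f^v(\bx_i) &&\text{if } i\in\calG^v,\\
 \bx_i&=\mathrm P_{S^v}(\bz_i), & \bg_i&=(\bz_i-\bx_i)/h_{ii} &&\text{if } i\in\calN^v .
\end{aligned}
\end{equation}
\end{definition}

We call a family $(\bx_i,\bg_i)$ \emph{valid} for a problem if
$\bg_i=\nabla f^v(\bx_i)$ for $i\in\calG^v$ and $\bg_i\in\partial I_{S^v}(\bx_i)$ for
$i\in\calN^v$. By the optimality condition of a projection, the run of the method is
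the unique valid family that satisfies
\begin{equation}\label{eq:run}
 \bx_i=-\sum_{j\le i}h_{ij}\bg_j,\qquad i=1,\dots,T .
\end{equation}

Definition~\ref{def:linear} covers every algorithm that starts at the origin and,
apart from its oracle calls, only forms linear combinations with coefficients
independent of the problem. Gossip weights, push-sum weights, step sizes and momentum
parameters are such coefficients. Any fixed pattern of activations, delays and lost
messages is also absorbed in $\bH$. In particular, the methods of
\cite{dagp,asydagp,nop,ddps,pgextra,nids} are linear. Our results involve the
following three notions.

\subsubsection{Drift}
With $\calG=\bigcup_v\calG^v$, we define
\begin{equation}\label{eq:drift}
 A_i=\sum_{j\in\calG}h_{ij},\qquad A=\max_{i\le T}|A_i| .
\end{equation}
Thus, $A_i$ is the iterate $x_i$ for the scalar data $f^v(x)=-x$ and $S^v=\bbR$. For
projected consensus, the drift is the sum of the step sizes. For $K$ steps of
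Nesterov's method \cite{nesterov}, it has order $K^2/L$.

\subsubsection{Overshoot}
The overshoot is the least constant $C\ge1$ such that
\begin{equation}\label{eq:overshoot}
 \|\bx_i-\bx^*\|\le C D\qquad\text{for all $i\le T$ and all elements of $\calP_1$}.
\end{equation}
It is finite for finite $T$, since gradients and projections are Lipschitz. The
condition involves neither function values nor the auxiliary variables of the
algorithm.

\subsubsection{Local averaging}
Let $\calW$ be the set of nonnegative vectors $\bw\in\bbR^T$ whose entries sum to one
over each $\calG^v$ and over each $\calN^v$. Agent $v$ outputs the average
$\bar\bx^v=\sum_{i\in\calN^v}w_i\bx_i$ of its own projected points, which lies in
$S^v$. With $\bar\bx=\frac1M\sum_v\bar\bx^v$, we define
\[
 \opt=\Big|\frac1M\sum_v\big(f^v(\bar\bx^v)-f^v(\bx^*)\big)\Big|,\qquad
 \cons=\Big(\frac1M\sum_v\|\bar\bx^v-\bar\bx\|^2\Big)^{1/2},
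\]
and
\begin{equation}\label{eq:err}
 \Err=\opt+LD\cdot\cons,\qquad
 \calE_\theta=\inf_{\bw\in\calW}\ \sup_{\calP_\theta,\ D>0}\ \frac{\Err}{D^2}.
\end{equation}
In $\calE_\theta$, the weights are chosen before the problem.

\subsection{Adaptive methods}\label{sec:adaptive}
Line searches and projective steps make an algorithm nonlinear. To include them, we
define the \emph{record} after $i$ calls as the list of the inner products
$\langle\bg_j,\bg_k\rangle$ for $j,k\le i$ and of the values $f^v(\bx_j)$ for
$j\in\calG^v$, $j\le i$.

\begin{definition}[Adaptive method]
An adaptive method follows \eqref{eq:method}, but the owner and type of the next
call, the next row of $\bH$, and the decision to stop are functions of the current
record. When it stops, having called every oracle, it holds a state
$\bPsi=-\sum_j\bc_j\bg_j^{\top}\in\bbR^{n\times m}$ and a number $E\ge0$. Here,
$\bc_j\in\bbR^n$ and $E$ are functions of the final record. The method is
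\emph{continuous at a problem} if all these functions are continuous at the records
that occur on that problem. For the discrete decisions, this means locally constant.
\end{definition}

By \eqref{eq:run}, the record also determines all inner products that involve the
points $\bx_j$. A backtracking test that compares continuous functions of these
quantities is locally constant unless it ends in a tie.

\section{Convergence Analysis}\label{sec:analysis}

We first describe the framework and state the results. We then prove them, and
finish with a short application to gradient methods.

\subsection{Lifting: a general framework for turning boundedness into rates}

Both a Lyapunov argument and aggregate lower-bounding add up inequalities along one
run. We instead compare the runs on two problems. Suppose that the gap exceeds
$\Gamma$ at every call. We add a variable $t$ and add the term $-\delta t$ to every
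objective. By linearity, the old coordinates of the run do not change, and the new
one equals $\delta A_i$. If $\delta^2A\le\Gamma$, the gap leaves room to cut the
constraint sets so that the problem has a solution at $t=0$, while no call detects
the cut. The method then travels the distance $\delta A=\sqrt{\Gamma A}$ away from a
solution of moderate size. A bound on the overshoot therefore gives $\Gamma=O(1/A)$.

Two difficulties remain. First, disagreement appears as a sum over the agents of
terms with different signs, whereas every agent needs room of its own. A second new
variable lets us transfer room between the agents. Second, a general method has no
natural ergodic average, and different agents may be accurate at different times. We
obtain the averages from the minimax theorem, using the fact that problems can be
mixed by direct sums.

\subsection{Convergence rates}

\begin{theorem}\label{thm:main}
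Consider a linear method with overshoot $C$ and drift $A$. Let $0\le\theta<1$ and
$C_\theta=512\,C^4/(1-\theta)$. If $A>0$, there is $\bw\in\calW$, depending only on
the method, $L$ and $\theta$, such that $\Err\le C_\theta D^2/A$ on every element of
$\calP_\theta$. In particular:
\begin{itemize}
\item \textbf{Consensus:} $\displaystyle \cons\le \frac{C_\theta D}{LA}$.
\item \textbf{Feasibility gap:}
$\displaystyle \frac1M\sum_v\mathrm{dist}^2(\bar\bx,S^v)\le\Big(\frac{C_\theta D}{LA}\Big)^2$.
\item \textbf{Optimality gap:} $\displaystyle \opt\le\frac{C_\theta D^2}{A}$.
\end{itemize}
Conversely, for any $A\ge0$, there is a one-dimensional element of $\calP_0$ with
$D>0$ on which $\opt\ge D^2/(6\max\{A,1/L\})$ for every $\bw\in\calW$.
\end{theorem}

For a linear method with infinitely many calls, let $C(T)$, $A(T)$ and
$\calE_\theta(T)$ refer to its first $T$ calls, where $T$ is large enough that every
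oracle has been called. Problem \eqref{eq:problem} and the recursion
\eqref{eq:method} also make sense in the Hilbert space $\ell^2$.

\begin{corollary}\label{cor:equiv}
Suppose that the sequence $(\bx_i)$ is bounded on every problem in $\ell^2$ that
satisfies Assumptions~\ref{ass:obj} and~\ref{ass:sol} with $\theta=1$. This holds,
for example, if it always converges weakly. Then $\sup_TC(T)<\infty$. For every
$\theta<1$, we have $\calE_\theta(T)\to0$ if and only if $A(T)\to\infty$, and in this
case
\[
 \calE_\theta(T)=\Theta\big(1/A(T)\big).
\]
\end{corollary}

Next, we ask how large the drift can be. Let $M\ge2$, and label any two agents by $1$
and $2$. We say that call $i$ \emph{depends} on an earlier call $j$ if $h_{ij}\ne0$,
and we extend this relation by transitivity. An \emph{alternating chain} is a
sequence of projection calls of the agents $1,2,1,2,\dots$, each of which depends on
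the previous one. Let $N$ be the greatest length of such a chain. Each link requires
a message to travel from one of the two agents to the other. Hence, $N\le K+1$ after
$K$ rounds of communication.

\begin{theorem}\label{thm:speed}
Every linear method satisfies
\[
 A\le 512\sqrt{2M}\,C^4\,\frac{N+1}{L}.
\]
Consequently, if $A(T)/(N(T)+1)$ is unbounded for an infinite method, then its
iterates are unbounded on some problem in $\ell^2$ that satisfies
Assumptions~\ref{ass:obj} and~\ref{ass:sol} with $\theta=1$.
\end{theorem}

Our last theorem concerns adaptive methods. Convergence proofs for such methods, for
example for asynchronous projective splitting \cite{ce}, typically show that the
state does not move away from the equilibrium $\bJ\bZ$ associated with any solution
$\bZ$. A Euclidean metric on the state can be absorbed in $\bPsi$ and $\bJ$.

\begin{theorem}\label{thm:adaptive}
Let $\bJ\in\bbR^{n\times(2M+1)}$ be a fixed matrix whose first column $\bj$ has unit
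norm. Let $\kappa$ satisfy $\nf{\bJ\bZ}^2\le\kappa D(\bZ)^2$ for all matrices $\bZ$.
Suppose that an adaptive method satisfies
\begin{equation}\label{eq:fejer}
 \nf{\bPsi-\bJ\bZ}^2\le\nf{\bJ\bZ}^2+E
\end{equation}
on every element of $\calP_1$. Consider an element of $\calP_\theta$, $\theta<1$, at
which the method is continuous. Let $A=\sum_{j\in\calG}\langle\bj,\bc_j\rangle$ be the
realized drift. If $A\ge2\kappa/L$, there is $\bw\in\calW$, depending on this
problem, such that
\[
 \Err\le\frac{16\,(4\kappa D^2+E)}{(1-\theta)A}.
\]
\end{theorem}

\begin{remark}[Step sizes]
Consider DAGP \cite{dagp} with parameters $\mu,\rho,\alpha>0$, $\alpha+\rho<2$, and
with gossip matrices that both have zero row and column sums. On the data
$f^v(x)=-x$, all nodes follow $x_{k+1}=x_k+\mu(1+g_k)$ and
$g_{k+1}=(1-\alpha-\rho)g_k-\rho$. The drift after $K$ iterations is therefore
$\mu\alpha K/(\alpha+\rho)+O(1)$. We do not claim that DAGP is bounded on any
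particular network. Whenever it is bounded in the sense of
Corollary~\ref{cor:equiv}, its rate with the best averaging is $\Theta(1/K)$. The
same holds for any bounded asynchronous variant with drift of order $K$. For a
bounded linear method, the rate $1/\sqrt K$ occurs exactly when the drift has order
$\sqrt K$.
\end{remark}

\begin{remark}[Momentum and delays]
By Theorem~\ref{thm:speed}, a method with drift of order $K^2$ after $K$ rounds has
overshoot $\Omega(K^{1/4})$, whatever tracking or correction terms it uses. Likewise,
if delays grow so that $N=o(K)$, a method whose drift remains proportional to $K$ has
unbounded iterates on some problem. Local steps between two communications cannot
raise the drift of a bounded method above the order $N$.
\end{remark}

\begin{remark}[Scope]
The condition $\theta<1$ asks for boundedness at a smoothness constant slightly
larger than that of the problem being solved. Non-smooth objectives lead to
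$\theta=0$ through the epigraph reduction of \cite{dagp}. The theorems concern
averages, not the last iterate. The weights in Theorem~\ref{thm:main} solve a
finite-dimensional convex problem that involves the whole matrix $\bH$, and we do not
give a rule for computing them online. A random schedule is covered realization by
realization, so boundedness in expectation alone is not a sufficient hypothesis for
our proof. We have not optimized the power of $C$.
\end{remark}

\subsection{Proof of Theorem~\ref{thm:main} using lifting}

Replacing $f^v$, $\bg_i$ and $\bH$ by $f^v/L$, $\bg_i/L$ and $L\bH$ preserves the
points $\bx_i$ and the numbers $C$ and $D$. It multiplies $A$ by $L$ and divides
$\Err$ by $L$. Hence, \emph{we take $L=1$ in all proofs}. We also set
$\eps=(1-\theta)/2\in(0,\frac12]$.

\subsubsection{Deriving the scores}
Take an element of $\calP_\theta$ and a valid family. As in \cite{dagp}, let
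\[
 F^v(\bx)=f^v(\bx)-f^v(\bx^*)-\langle\bd^v,\bx-\bx^*\rangle,\qquad
 T^v(\bx)=-\langle\bn^v,\bx-\bx^*\rangle .
\]
Put $\bu_i=\bx_i-\bx^*$, and let $e_i=F^v(\bx_i)$ for $i\in\calG^v$ and
$e_i=T^v(\bx_i)$ for $i\in\calN^v$. All $e_i$ are nonnegative.

A \emph{probe} is a family of vectors $(\bell^v,\bpi^v)_v$ in $\bbR^m$ with
$\sum_v\bpi^v=\bzero$. The vectors $\bpi^v$ test the disagreement between agents,
while $\bell^v$ tests the disagreement between the two oracles of agent $v$. Given a
probe, we define the \emph{scores}
\begin{equation}\label{eq:scores}
 s_i=\begin{cases}
 \frac\eps2e_i-\langle\bell^v,\bu_i\rangle-\frac2\eps\|\bell^v\|^2, & i\in\calG^v,\\[2pt]
 \frac\eps2e_i-\langle\bpi^v-\bell^v,\bu_i\rangle, & i\in\calN^v .
 \end{cases}
\end{equation}
With $\sigma^v=\min_{i\in\calG^v}s_i$ and $\tau^v=\min_{i\in\calN^v}s_i$, we set
\begin{equation}\label{eq:Gamma}
 \Gamma=\frac1M\sum_v(\sigma^v+\tau^v)=\min_{\bw\in\calW}\frac1M\langle\bw,\bs\rangle .
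\end{equation}
The main tool is the following lemma, which is proved in Appendix~\ref{app:lift}.

\begin{lemma}[Lifting]\label{lem:lift}
Take an element of $\calP_\theta$, a valid family and a probe. Let $B>0$ satisfy
$\|\bu_i\|\le B$ for all $i$ and $\|\bell^v\|\le\eps B/2$ for all $v$. Let the real
numbers $\delta,t^*,t_1,\dots,t_T$ satisfy $\delta(t_i-t^*)\le\Gamma$ for all $i$.
Then there is an element $(\tilde f^v,\tilde S^v,\tilde\bZ)$ of $\calP_1$ in dimension
$m+2$ with the following properties.
\begin{enumerate}
\item The family given by $\tilde\bx_i=(\bx_i,t_i,0)$, with
$\tilde\bg_i=(\bg_i,-\delta,0)$ at gradient calls and $\tilde\bg_i=(\bg_i,0,0)$ at
projection calls, is valid. Moreover,
$\tilde f^v(\tilde\bx_i)=f^v(\bx_i)-\delta t_i$ for $i\in\calG^v$.
\item The regular solution $\tilde\bZ$ consists of $\tilde\bx^*=(\bx^*,t^*,2B)$ and
\[
 \tilde\bd^v=\Big(\bd^v+\bell^v,\ -\delta,\ -\frac{\sigma^v}{2B}\Big),\qquad
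 \tilde\bn^v=\Big(\bn^v+\bpi^v-\bell^v,\ \delta,\ \frac{\Gamma-\tau^v}{2B}\Big).
\]
\end{enumerate}
\end{lemma}

We also need two elementary lemmas, proved in Appendix~\ref{app:aux}.

\begin{lemma}[Scores control the error]\label{lem:error}
For every element of $\calP_\theta$, valid family and $\bw\in\calW$, there is a probe
with $\|\bell^v\|\le\frac\eps2\max_i\|\bu_i\|$ and $\rms{\bpi}\le D/8$ such that
\[
 \frac1M\langle\bw,\bs\rangle\ge\frac{\eps}{16}\Err+\frac1\eps\rms{\bell}^2 .
\]
\end{lemma}

\begin{lemma}[Direct sums]\label{lem:sum}
Take finitely or countably many elements of $\calP_\theta$ with sizes $D_k$, and
numbers $a_k>0$ with $\sum_ka_k^2D_k^2<\infty$. On the Hilbert direct sum of their
spaces, there is a problem satisfying Assumptions~\ref{ass:obj} and~\ref{ass:sol}
whose regular solution is the concatenation of the given ones, scaled by $a_k$. The
run of any linear method on it is the concatenation of the individual runs, scaled by
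$a_k$. Its values of $D^2$ and $e_i$ are the sums of the individual values with
weights $a_k^2$.
\end{lemma}

\subsubsection{Bounding the smallest scores}
Let $\calU\subset\bbR^T$ be the set of score vectors $\bs$ of the runs of the method,
over all elements of $\calP_\theta$ and all probes with
\begin{equation}\label{eq:admissible}
 D\le1,\qquad \|\bell^v\|\le\eps C/2\quad\forall v,\qquad \rms{\bpi}\le1/8 .
\end{equation}
We claim that
\begin{equation}\label{eq:key}
 \Gamma\le16\,C^4/A\qquad\text{for every }\bs\in\calU .
\end{equation}

By \eqref{eq:overshoot}, $\|\bu_i\|\le C$. Hence, $e_i\le C^2/2$ for $i\in\calG^v$ and
$e_i\le C\|\bn^v\|$ for $i\in\calN^v$. Since $\eps\le\frac12$, \eqref{eq:scores} gives
\[
 |\sigma^v|\le\frac{C^2}8+\frac{C^2}4+\frac{C^2}4,\qquad
 |\tau^v|\le C\Big(\frac{\|\bn^v\|}4+\|\bpi^v\|+\frac C4\Big).
\]
Therefore, $\rms{\sigma}\le C^2$, $\rms{\tau}\le C^2$ and $\Gamma\le2C^2$. This proves
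\eqref{eq:key} if $A<2C$. We may thus assume $A\ge2C$ and $\Gamma>0$.

We apply Lemma~\ref{lem:lift} with
\[
 B=C,\qquad \delta=\sqrt{\Gamma/A},\qquad t_i=\delta A_i,\qquad t^*=0 .
\]
By \eqref{eq:drift}, the lifted family satisfies \eqref{eq:run}. Since it is valid, it
is the run of the method on the lifted problem.

We now bound the size $\tilde D$ of the lifted solution. We have $\rms{\bell}\le C/4$
and $\rms{\bpi-\bell}\le3C/8$. By the triangle inequality, the first $m$ coordinates
contribute at most $(1+C/2)^2\le9C^2/4$ to $\tilde D^2$. The coordinate $t$
contributes $2\delta^2$. Writing $\bar\sigma$ and $\bar\tau$ for the means over $v$,
we have $\Gamma-\tau^v=\bar\sigma-(\tau^v-\bar\tau)$, so that
$\rms{\Gamma-\tau}^2\le2C^4$. Thus, the last coordinate contributes at most
$4C^2+3C^2/4$. In total,
\[
 \tilde D^2\le8C^2+2\delta^2 .
\]
At some call, $|t_i-t^*|=\delta A$. Applying \eqref{eq:overshoot} to the lifted
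problem and using $A\ge2C$, we obtain
\[
 \delta^2A^2\le C^2\tilde D^2\le8C^4+\tfrac12\delta^2A^2 .
\]
Hence, $\Gamma=\delta^2A\le16C^4/A$, which is \eqref{eq:key}.

\subsubsection{Providing the rates of convergence}
The set $\calU$ is convex. Indeed, given two of its elements, apply
Lemma~\ref{lem:sum} with $a_1^2+a_2^2=1$, and concatenate the two probes after
scaling them by $a_1$ and $a_2$. The conditions \eqref{eq:admissible} are preserved,
and the scores are combined with the weights $a_1^2$ and $a_2^2$.

By \eqref{eq:Gamma}, \eqref{eq:key} and Fact~\ref{fact:minimax}, there is a single
$\bw\in\calW$ such that
\begin{equation}\label{eq:aggregate}
 \frac1M\langle\bw,\bs\rangle\le\frac{16\,C^4}{A}\qquad\forall\bs\in\calU .
\end{equation}
This is an aggregate bound on the terms $F^v$ and $T^v$ along the whole trajectory,
of the kind sought in \cite{dagp}. On a problem with $D=1$, the probe of
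Lemma~\ref{lem:error} satisfies \eqref{eq:admissible}. We conclude that
\[
 \Err\le\frac{256\,C^4}{\eps A}=\frac{C_\theta}{A}.
\]
For general $D>0$, we rescale the problem by Lemma~\ref{lem:sum} with one block and
$a_1=1/D$. If $D=0$, all $\bx_i$ equal $\bx^*$. The feasibility bound follows from
$\mathrm{dist}(\bar\bx,S^v)\le\|\bar\bx-\bar\bx^v\|$.

For the converse, let $\delta=1/(2\max\{A,1\})$, $f^v(x)=-\delta x$ and
$S^v=[-1,1]$. The run is $x_i=\delta A_i\in[-\frac12,\frac12]$, and no projection is
active. A regular solution is $x^*=1$, $d^v=-\delta$, $n^v=\delta$, so
$D^2=1+2\delta^2\le\frac32$. Every average satisfies
$\opt\ge\delta/2\ge D^2/(6\max\{A,1\})$. \qed

\begin{proof}[Proof of Corollary~\ref{cor:equiv}]
Suppose that $C(T)$ is unbounded. A problem with $D=0$ has the zero run. Hence, after
rescaling, there is for each $k\ge1$ an element of $\calP_1$ with $D_k=1$ on which
some iterate is at distance at least $4^k$ from $\bx^*$. Lemma~\ref{lem:sum} with
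$a_k=2^{-k}$ gives one problem in $\ell^2$ with unbounded iterates, a contradiction.
The remaining claims follow from Theorem~\ref{thm:main}, since $A(T)$ is
nondecreasing.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:speed}}

Let $m=N+1$ and $f^v=0$, and let $S^v=\bbR^m$ for $v>2$. Writing $x(k)$ for the
$k$th coordinate, we take
\[
 S^1=\{\bx: x(1)=1,\ x(k)=x(k+1)\text{ for even }k<m\},\quad
 S^2=\{\bx: x(k)=x(k+1)\text{ for odd }k<m\}.
\]
The all-ones vector, with zero multipliers, is a regular solution with $D^2=m$.

Let $V_k$ be the span of the first $k$ coordinate vectors, with $V_0=\{\bzero\}$. For
$k<m$, the projection onto $S^1$ maps $V_k$ into $V_{k+1}$ if $k$ is even, and into
$V_k$ if $k$ is odd. The projection onto $S^2$ does the same with the parities
exchanged.

Let $N_i$ be the greatest length of an alternating chain that ends at call $i$ or at
a call on which $i$ depends, with $N_i=0$ if there is none. We show by induction that
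$\bx_i,\bg_i\in V_{N_i}$. Let $k$ be the largest $N_j$ over $j<i$ with $h_{ij}\ne0$,
or $k=0$ if there is no such $j$. Then $\bz_i\in V_k$ and $N_i\ge k$. The call can
leave $V_k$ only if $i\in\calN^1$ and $k$ is even, or $i\in\calN^2$ and $k$ is odd. In
both cases, it extends a chain of length $k$, so $N_i\ge k+1$, as required.

Hence, for any $\bw$, the outputs $\bp=\bar\bx^1\in S^1$ and $\bq=\bar\bx^2\in S^2$
satisfy $p(m)=q(m)=0$. Following the equalities $p(1)=1$, $q(1)=q(2)$,
$p(2)=p(3),\dots$, we obtain
\[
 1\le\sum_k|p(k)-q(k)|\le\sqrt m\,\|\bp-\bq\| .
\]
Therefore, $\cons\ge\|\bp-\bq\|/\sqrt{2M}\ge1/\sqrt{2Mm}$, and
$\Err/D^2\ge1/(m\sqrt{2M})$. If $A>0$, Theorem~\ref{thm:main} with $\theta=0$ bounds
the same ratio by $512C^4/A$, which proves the first claim. The second follows from
Corollary~\ref{cor:equiv}. \qed

\subsection{Proof of Theorem~\ref{thm:adaptive}}

Adding the term $-\delta t$ now changes the coefficients of the method. We therefore
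let $\delta$ tend to zero, and place the lifted solution at a distance of order
$1/\delta$.

Fix a probe with $\rms{\bpi}\le D/8$. For $\delta>0$, run the method in dimension
$m+1$ on the data $f^v(\bx)-\delta t$ and $S^v\times\bbR$. These data have no
solution, but their oracles are well defined. Denote the points of the run by
$(\bx_i(\delta),t_i(\delta))$. The answers are $(\bg_i(\delta),-\delta)$ at gradient
calls and $(\bg_i(\delta),0)$ at projection calls.

Gradients and projections are continuous, and so is the method. Hence, induction on
$i$ shows that, for small $\delta$, the sequence of oracles is that of the original
run. It also shows that, as $\delta\to0$, the records, the coefficients and the pairs
$(\bx_i(\delta),\bg_i(\delta))$ converge to their original values, and that
$t_i(\delta)=O(\delta)$. The family $(\bx_i(\delta),\bg_i(\delta))$ is valid for the
original problem. Its value $\Gamma(\delta)$ of \eqref{eq:Gamma} tends to the value
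$\Gamma$ of the original run.

We apply Lemma~\ref{lem:lift} to this family with a sufficiently large $B$ and
\[
 t^*=\max_it_i(\delta)-\Gamma(\delta)/\delta,\qquad\text{so that}\qquad
 \delta t^*\to-\Gamma .
\]
By induction on $i$, the method sees the same records on the lifted problem as in
the run just described. It thus repeats that run with a zero last coordinate. On the
lifted problem, \eqref{eq:fejer} reads
\[
 \nf{\tilde\bPsi}^2-2\langle\tilde\bPsi,\bJ\tilde\bZ\rangle\le E(\delta),
\]
and we split the left-hand side by columns.
\begin{itemize}
\item The last column of $\tilde\bPsi$ is zero and contributes nothing.
\item Column $m+1$ of $\tilde\bPsi$ is $\delta\sum_{j\in\calG}\bc_j(\delta)$, and that
of $\bJ\tilde\bZ$ is $t^*\bj+O(\delta)$. The contribution of this column tends to
$2A\Gamma$.
\item The first $m$ columns contribute at least $-\nf{\bJ\bZ'}^2$, where $\bZ'$ has
the rows $\bx^*$, $\bd^v+\bell^v$ and $\bn^v+\bpi^v-\bell^v$.
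\end{itemize}
In the limit, we obtain
\[
 2A\Gamma\le\kappa D(\bZ')^2+E
 \le3\kappa\big(D^2+2\rms{\bell}^2+\rms{\bpi}^2\big)+E
 \le4\kappa D^2+6\kappa\rms{\bell}^2+E .
\]
Since $3\kappa/A\le3/2\le1/\eps$, it follows that
\[
 \min_{\bw\in\calW}\ \frac1M\langle\bw,\bs\rangle-\frac1\eps\rms{\bell}^2
 \le\frac{4\kappa D^2+E}{2A}
\]
for every probe with $\rms{\bpi}\le D/8$. The expression being minimized is affine in
$\bw$ and concave in the probe. By Fact~\ref{fact:minimax}, a single $\bw$ satisfies
the bound for all these probes. Lemma~\ref{lem:error} then gives
$\Err\le8(4\kappa D^2+E)/(\eps A)$, which is the claim. \qed

\subsection{Convergence rate of gradient methods}

For one function without constraints, one extra coordinate suffices and the margin
$\theta<1$ is not needed. Here, the drift may also grow faster than linearly.

\begin{proposition}
Consider the method $\bx_i=-\sum_{j<i}h_{ij}\nabla f(\bx_j)$, $i\le T$, with drift
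$A>0$. Suppose that $\|\bx_i-\bx^*\|\le C\|\bx^*\|$ for all $i$, for every convex
$L$-smooth $f$ in any dimension, and for every minimizer $\bx^*$. Then
\[
 \min_{i\le T}f\Big(\bx_i-\frac1L\nabla f(\bx_i)\Big)-f(\bx^*)
 \le\frac{C^2\|\bx^*\|^2}{A}\Big(1+\frac1{LA}\Big).
\]
\end{proposition}

\begin{proof}
Let $L=1$, $\bg_i=\nabla f(\bx_i)$ and
$\Gamma=\min_i\{f(\bx_i)-f(\bx^*)-\frac12\|\bg_i\|^2\}\ge0$. By smoothness, $\Gamma$
bounds the left-hand side. Set $\delta^2=\Gamma/(A+1)$, and consider the triples
\[
 \big((\bx_i,\delta A_i),\ (\bg_i,-\delta),\ f(\bx_i)-\delta^2A_i\big),\quad i\le T,
 \qquad\text{and}\qquad
 \big((\bx^*,0),\ \bzero,\ f(\bx^*)+\tfrac12\delta^2\big).
\]
The first $T$ triples come from the function $f(\bx)-\delta t$. The two conditions of
Fact~\ref{fact:interp} between triple $i$ and the last triple reduce to
\[
 f(\bx_i)-f(\bx^*)-\tfrac12\|\bg_i\|^2\ge\delta^2(A_i+1),\qquad
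 f(\bx^*)\ge f(\bx_i)+\langle\bg_i,\bx^*-\bx_i\rangle+\tfrac12\|\bg_i\|^2 ,
\]
and both hold. On an interpolating function, the method visits $(\bx_i,\delta A_i)$,
and $(\bx^*,0)$ is a minimizer. Hence, $\delta^2A^2\le C^2\|\bx^*\|^2$, which gives
the claim.
\end{proof}

For gradient descent with step size $0<\mu\le2/L$, nonexpansiveness gives $C=1$, and
$K$ steps give $A=\mu K$. We recover the classical $O(1/K)$ rate. For a method with
bounded overshoot and quadratic drift, the same argument gives $O(1/K^2)$.

\section{Conclusion}
We showed that, for decentralized optimization with private constraints, the
worst-case rate of a bounded linear method is the reciprocal of its drift. This holds
for arbitrary networks, delays and parameter schedules. The aggregate bound behind the
rate follows from boundedness and does not have to be found separately for each
method. We also showed that communication limits the drift, and that a Fej\'er-type
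inequality for an adaptive method already implies a rate. It remains open to compute
the weights locally and online, and to treat randomized methods that are bounded only
in expectation.

\appendices

\section{Proof of Lemma~\ref{lem:lift}}\label{app:lift}

We have $\sum_v(\tilde\bd^v+\tilde\bn^v)=\bzero$ by Assumption~\ref{ass:sol}, the
condition $\sum_v\bpi^v=\bzero$, and \eqref{eq:Gamma}. It remains to construct the
set and the function of each agent. We fix $v$ and drop the superscript.

{\noindent\bf The constraint set:}
Let
\[
 \tilde S=\big\{\tilde\bx\in S\times\bbR^2:\
 \langle\tilde\bn,\tilde\bx-\tilde\bx^*\rangle\le0\big\}.
\]
This set is closed and convex, it contains $\tilde\bx^*$, and
$\tilde\bn\in\partial I_{\tilde S}(\tilde\bx^*)$. For a projection call $i$ of this
agent, $e_i\ge0$ gives
\begin{align*}
 \langle\tilde\bn,\tilde\bx^*-\tilde\bx_i\rangle
 &=e_i-\langle\bpi-\bell,\bu_i\rangle-\delta(t_i-t^*)+\Gamma-\tau\\
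 &\ge(s_i-\tau)+\big(\Gamma-\delta(t_i-t^*)\big)\ge0 .
\end{align*}
Thus, $\tilde\bx_i\in\tilde S$. Since $\tilde S\subset S\times\bbR^2$, the vector
$(\bg_i,0,0)$ is normal to $\tilde S$ at $\tilde\bx_i$.

{\noindent\bf The objective term:}
Let $\nu=-\sigma/(2B)$ and $b=\|\bell\|^2/(2\eps)+\nu^2/2$. At the gradient calls of
this agent, we prescribe the values and gradients in the statement. At
$\tilde\bx^*$, we prescribe the gradient $\tilde\bd$ and the value
$f(\bx^*)-\delta t^*+b$. We verify Fact~\ref{fact:interp} with $L=1$.

The conditions between two calls hold, because these data come from the convex
$1$-smooth function $f(\bx)-\delta t$. With $\br_i=\bg_i-\bd$ and
$e_i'=f(\bx^*)-f(\bx_i)+\langle\bg_i,\bu_i\rangle\ge0$, the two conditions between
call $i$ and $\tilde\bx^*$ are
\begin{align}
 b&\ge-e_i'+\tfrac12\|\br_i-\bell\|^2+\tfrac12\nu^2,\label{eq:lower}\\
 b&\le e_i-\langle\bell,\bu_i\rangle-\sigma-\tfrac12\|\br_i-\bell\|^2-\tfrac12\nu^2 .
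 \label{eq:upper}
\end{align}
As $f$ is $\theta$-smooth, we have $\|\br_i\|^2\le2\theta\min\{e_i,e_i'\}$. This
follows from Fact~\ref{fact:interp} if $\theta>0$, and is trivial if $\theta=0$.
Young's inequality and $\theta=1-2\eps\le(1-\eps)^2$ yield
\begin{equation}\label{eq:young}
 \frac12\|\br_i-\bell\|^2\le\frac{\|\br_i\|^2}{2(1-\eps)}+\frac{\|\bell\|^2}{2\eps}
 \le(1-\eps)\min\{e_i,e_i'\}+\frac{\|\bell\|^2}{2\eps}.
\end{equation}
This proves \eqref{eq:lower}. By \eqref{eq:young}, condition \eqref{eq:upper} follows
from
\[
 \frac{\|\bell\|^2}\eps+\nu^2\le\eps e_i-\langle\bell,\bu_i\rangle-\sigma
 =(s_i-\sigma)+\frac\eps2e_i+\frac2\eps\|\bell\|^2 .
\]
Since $s_i\ge\sigma$, it suffices to show that
\begin{equation}\label{eq:nu}
 \nu^2\le\frac\eps2e_i+\frac{\|\bell\|^2}{\eps}.
\end{equation}
For every call $j$, the hypotheses give
$|\langle\bell,\bu_j\rangle|+\frac2\eps\|\bell\|^2\le2B\|\bell\|$. Hence,
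\[
 -2B\|\bell\|\le\sigma\le s_i\le\frac\eps2e_i+2B\|\bell\|,
\]
and so $|\nu|\le\eps e_i/(4B)+\|\bell\|$. Using $e_i\le B^2/2$, we obtain
\[
 \nu^2\le\frac{\eps^2e_i^2}{8B^2}+2\|\bell\|^2\le\frac{\eps^2}{16}e_i+2\|\bell\|^2 .
\]
As $\eps\le\frac12$, this implies \eqref{eq:nu}. Fact~\ref{fact:interp} now provides
$\tilde f$. \qed

\section{Proofs of Lemmas~\ref{lem:error} and~\ref{lem:sum}}\label{app:aux}

\begin{proof}[Proof of Lemma~\ref{lem:error}]
Let $\bar\by^v=\sum_{i\in\calG^v}w_i\bx_i$ and $\bDelta^v=\bar\bx^v-\bar\by^v$. We
choose
\[
 \bell^v=\frac\eps4\bDelta^v,\qquad
 \bpi^v=-\frac{\eps D}{4}\,\frac{\bar\bx^v-\bar\bx}{\cons},
\]
with $\bpi^v=\bzero$ if $\cons=0$. This probe satisfies the stated bounds. Moreover,
\[
 \langle\bell^v,\bDelta^v\rangle-\frac2\eps\|\bell^v\|^2
 =\frac\eps{16}\|\bDelta^v\|^2+\frac1\eps\|\bell^v\|^2 .
\]
By \eqref{eq:scores}, the convexity of $F^v$ and $\sum_v\bpi^v=\bzero$,
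\begin{equation}\label{eq:avg}
 \frac1M\langle\bw,\bs\rangle\ge
 \frac1M\sum_v\Big(\frac\eps2F^v(\bar\by^v)+\frac\eps2T^v(\bar\bx^v)
 +\frac\eps{16}\|\bDelta^v\|^2\Big)+\frac{\eps D}4\cons+\frac1\eps\rms{\bell}^2 .
\end{equation}
The function $F^v$ is nonnegative and $1$-smooth, so $\|\nabla F^v\|^2\le2F^v$ and
\[
 F^v(\bar\bx^v)\le F^v(\bar\by^v)+\langle\nabla F^v(\bar\by^v),\bDelta^v\rangle
 +\tfrac12\|\bDelta^v\|^2\le2F^v(\bar\by^v)+\|\bDelta^v\|^2 .
\]
Let $\Phi=\frac1M\sum_v\big(F^v(\bar\bx^v)+T^v(\bar\bx^v)\big)$, in which all terms
are nonnegative. The right-hand side of \eqref{eq:avg} is then at least
$\frac\eps{16}(\Phi+4D\,\cons)+\frac1\eps\rms{\bell}^2$. Finally,
Assumption~\ref{ass:sol} gives
\[
 \frac1M\sum_v\big(f^v(\bar\bx^v)-f^v(\bx^*)\big)
 =\Phi+\frac1M\sum_v\langle\bd^v+\bn^v,\bar\bx^v-\bar\bx\rangle .
\]
Since $\rms{\bd+\bn}\le\sqrt2D$, we have $\opt\le\Phi+\sqrt2D\,\cons$. Thus,
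$\Err\le\Phi+4D\,\cons$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:sum}]
We mark the data of the $k$th problem by the subscript $[k]$. For
$\bx=(\bx_{[k]})_k$ in the direct sum, we define
\[
 f^v(\bx)=\sum_ka_k^2\Big(f^v_{[k]}(\bx_{[k]}/a_k)-f^v_{[k]}(\bx^*_{[k]})\Big),\qquad
 S^v=\big\{\bx:\ \bx_{[k]}\in a_kS^v_{[k]}\ \ \forall k\big\}.
\]
The $k$th summand equals
$\langle a_k\bd^v_{[k]},\bx_{[k]}-a_k\bx^*_{[k]}\rangle$ plus a remainder between $0$
and $\frac{\theta}2\|\bx_{[k]}-a_k\bx^*_{[k]}\|^2$. Hence, the series converges
absolutely. The function $f^v$ is convex and $\theta$-smooth, with gradient
$\big(a_k\nabla f^v_{[k]}(\bx_{[k]}/a_k)\big)_k$.

The set $S^v$ is closed and convex, and contains $(a_k\bx^*_{[k]})_k$. Its projection
is $\big(a_k\mathrm P_{S^v_{[k]}}(\bx_{[k]}/a_k)\big)_k$, which is square summable by
nonexpansiveness. Thus, Assumption~\ref{ass:sol} and the recursion \eqref{eq:method}
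split over the blocks, and all claims follow. The argument also applies to
$\theta=1$.
\end{proof}

\end{document}
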